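# Embedded Sequential Convex Programming on Manifolds: A Corrected Convergence Theorem with an Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential convex programming (SCP) can handle a manifold constraint by linearizing in the ambient space and leaving the constraint to the dynamics. The main theorem of Bonalli, Bylard, Cauligi, Lew and Pavone (2019) asserts that a subsequence of the resulting iterates always converges to a Pontryagin extremal on the manifold. This is false as printed: under all of its hypotheses, the trajectories can end alternately at two points off the manifold. We prove every conclusion of that theorem under one added hypothesis, that the difference of consecutive iterates tends weakly to zero along some subsequence. In a standard nondegenerate case this hypothesis is also necessary. The original regularity assumption on optimal controls is removed. The proof consists of one separation argument, one weak limit and one application of the chain rule. It uses neither the maximum principle nor needle variations.

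## I. Introduction

The states of many mechanical systems evolve on a submanifold $M\subseteq\mathbb R^N$. Bonalli et al. [1] plan trajectories for such systems by solving a sequence of linearized problems in $\mathbb R^N$, none of which contains the constraint $x\in M$. Their Convergence Theorem [1, Theorem 3] says that, along a subsequence, the solutions and their multipliers converge to a Pontryagin extremal of the problem on $M$.

The argument in [1] first removes the waypoint constraints by cutting and rescaling time. It then adapts the Euclidean theorem of [2], which rests on the convergence of cones of needle variations. Finally, it projects the adjoint vector using orthonormal frames and pullbacks of flows. The closest later analyses that we know, by Bonalli, Lew and Pavone [3], [4], also proceed through needle variations. They treat different subproblems, with hard trust regions whose radii tend to zero.

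The statement in [1] has a gap. Subproblem $k$ involves both the iterate $k$ and the iterate $k-1$. Compactness makes both converge along a subsequence, but their limits may differ. In that case the linearized dynamics need not converge to the true dynamics.

*Statement of Contributions:* First, we give a counterexample to [1, Theorem 3], so that statement cannot be proved as it stands. Second, we give a short, self-contained proof of all its conclusions when the steps vanish weakly along a subsequence, with no continuity assumption on the controls. Third, we show that it suffices for the state steps alone to tend to zero along the whole sequence. Fourth, we show that in a nondegenerate case the conclusion itself forces our hypothesis.

The simplification comes from writing the optimality conditions of a subproblem in integral form. The controls then appear affinely, except in one quadratic term whose sign is favorable. The conditions are therefore preserved by weak limits.

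The individual tools are known. Obtaining multipliers by convex separation is classical [5]. Bourdin and Trélat [6] pass to weak limits in adjoint equations and integral optimality inequalities for sampled-data problems. Chang [7] derives the maximum principle on a manifold by projecting an ambient adjoint vector. Our hypothesis is a weak form of the familiar asymptotic regularity condition for fixed-point iterations, and our counterexample embeds a textbook cycle of Newton's method [8]. Errors in the analysis of another SCP method, SCvx, are discussed in [9].

*Structure of the Paper:* Section II fixes the setting and Section III states the corrected theorem. Section IV explains why the correction is needed, and Section V concludes. The complete proof of the theorem is in Appendices A–C.

*Notation:* Fix times $0=t_0<t_1<\dots<t_\ell=T$. Put $I_i=[t_{i-1},t_i)$ for $i<\ell$ and $I_\ell=[t_{\ell-1},T]$. Covectors are rows. The *jump* of a covector curve $p$ at $t_i$ is $p(t_i^-)-p(t_i^+)$, with the convention $p(T^+)=0$. Integrals without limits are over $[0,T]$, and $\rightharpoonup$ denotes weak convergence in $L^2$.

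## II. Problem Formulation and the Embedded Scheme

We recall the problem of [1] in Section II-A and its linearizations in Section II-B.

### A. Optimal Control on an Embedded Manifold

Let $M$ be a smooth embedded submanifold that is closed in $\mathbb R^N$. Let $\bar x_0\in M$, $U\subseteq\mathbb R^m$ and $\mathcal U=L^\infty([0,T],U)$. The dynamics and running cost are

$$F(x,u)=F_0(x)+\sum_{j=1}^m u^jF_j(x),$$

$$L_\omega(x,u)=\|u\|_R^2+u\cdot F_u^0(x)+G_a(x)+\omega G_b(x),$$

where $R$ is positive definite. Waypoints are described by maps $G^i:\mathbb R^N\to\mathbb R^{r_i}$. All maps are $C^1$ on $\mathbb R^N$, the fields $F_j$ are tangent to $M$, and $g^i=G^i|_M$ is a submersion at each of its zeros.

Problem $(\mathbf{OCP})_\omega$ is to minimize $\int L_\omega(x,u)$ over $u\in\mathcal U$ and curves $x$ in $M$ with

$$\dot x=F(x,u),\qquad x(0)=\bar x_0,\qquad G^i(x(t_i))=0\quad(1\le i\le\ell).\tag{1}$$

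### B. The Linearized Subproblems

Start from continuous curves $(x_0,u_0)$, and take any parameters $(\Delta_k,\omega_k)\in[0,\Delta_0]\times[\omega_0,\omega_{\max}]$. For $k\ge1$, write $(y,w)=(x_{k-1},u_{k-1})$. Problem $(\mathbf{LEOCP})_k$ is to minimize $\int\mathcal L_k(t,x,u)$ over $u\in\mathcal U$ subject to

$$\begin{gathered}\dot x=F(y,u)+\partial_xF(y,w)(x-y),\qquad x(0)=\bar x_0,\\ G^i(y(t_i))+DG^i(y(t_i))\,(x-y)(t_i)=0\quad(1\le i\le\ell),\end{gathered}\tag{2}$$

where

$$\mathcal L_k(t,x,u)=L_{\omega_{k-1}}(y,u)+\partial_xL_{\omega_{k-1}}(y,u)(x-y)+h_{k-1}\big(\|x-y\|^2-\Delta_{k-1}\big).\tag{3}$$

Throughout, $(x_k,u_k)$ is an arbitrary optimal solution of $(\mathbf{LEOCP})_k$. The assumptions of [1] are the following.

- $(A_1)$ $U$ is compact and convex, and each $DG^i$ has full rank $r_i$.
- $(A_2)$ The fields $F_j$ and the state-dependent coefficients of the cost have compact support.
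- $(A_3)$ Every subproblem is feasible.
- $(A_4)$ Every $u_k$ is piecewise continuous.

Two points are left implicit in [1], and we fix them as follows.

First, $h_k$ is described there as a smooth approximation of $\max\{0,s\}$. We allow any $C^1$ functions whose derivatives are bounded on bounded sets, uniformly in $k$. This includes all smooth convex functions at finite uniform distance from $\max\{0,s\}$, since their derivatives lie in $[0,1]$.

Second, the weight $\omega$ does not occur in the subproblems, so it has to be linked to the $\omega_k$. We take it to be their limit along the extracted subsequence. If the $\omega_k$ converge to a prescribed weight, then $\omega$ is that weight.

The counterexample of Section IV does not depend on either convention.

## III. Theoretical Guarantees

### A. Necessary Conditions for Optimality

Let $(x,u)$ be feasible for $(\mathbf{OCP})_\omega$, and put $H=\langle p,F(x,v)\rangle+p^0L_\omega(x,v)$. An *extremal lift* of $(x,u)$ consists of a constant $p^0\le0$ and a curve $p(t)\in T^*_{x(t)}M$, absolutely continuous on each $I_i$, such that $(p^0,p)\not\equiv0$ and the following hold.

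- **Adjoint equation.** In canonical coordinates $(q,\xi)$ on $T^*M$, one has $\dot\xi=-\partial_qH$ at $v=u(t)$ for almost every $t$.
- **Maximality.** For almost every $t$, the value $v=u(t)$ maximizes $H$ over $U$.
- **Transversality.** For $1\le i\le\ell$, the jump of $p$ at $t_i$ vanishes on $\ker dg^i(x(t_i))$.

A feasible pair with such a lift is a *Pontryagin extremal*. The lift is *normal* if $p^0<0$ and *abnormal* if $p^0=0$. Lifts for $(\mathbf{LEOCP})_k$ are defined in the same way on $\mathbb R^N$, using (2) and (3).

Under the Euclidean identification of vectors and covectors, the orthogonal projection of an ambient covector $\gamma$ onto $T_x^*M$, written $\mathrm{Pr}$ in [1], is the restriction $\gamma|_{T_xM}$.

### B. Convergence to a Geometric Extremal

In [1, Theorem 3], conclusions (a)–(c) below are asserted under $(A_1)$–$(A_4)$. We drop $(A_4)$ and add the following condition on the steps.

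- $(S)$ Along some subsequence, $x_k-x_{k-1}\rightharpoonup0$ and $u_k-u_{k-1}\rightharpoonup0$.

**Theorem 1 (Convergence).** *Assume $(A_1)$–$(A_3)$ and $(S)$. There are extremal lifts $(p_k^0,\gamma_k)$ of $(x_k,u_k)$ for $(\mathbf{LEOCP})_k$, and a subsequence along which $\omega_{k-1}\to\omega$ and the following hold.*

*(a) $x_k\to\tilde x$ uniformly and $u_k\rightharpoonup\tilde u\in\mathcal U$. The curve $\tilde x$ lies on $M$, and $(\tilde x,\tilde u)$ is feasible for $(\mathbf{OCP})_\omega$.*

*(b) $p_k^0\to\tilde p^0\le0$, and on each $I_i$ the curves $\gamma_k$ converge uniformly to a Lipschitz curve $\tilde\gamma$.*

*(c) $(\tilde p^0,\tilde\gamma|_{T_{\tilde x}M})$ is an extremal lift of $(\tilde x,\tilde u)$ for $(\mathbf{OCP})_\omega$. In particular, $(\tilde p^0,\tilde\gamma)\not\equiv0$.*

The proof is in the Appendix. Condition $(S)$ holds if the whole sequence of iterates converges, even weakly. It also holds if arbitrarily small steps in $L^2$ occur infinitely often.

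Trust regions act only on states, so a criterion that does not involve the controls is useful.

**Corollary 1 (Vanishing State Steps).** *Assume $(A_1)$–$(A_3)$ and $\|x_k-x_{k-1}\|_{L^2}\to0$. Then the conclusions of Theorem 1 hold, except that when $\tilde p^0=0$ the multipliers in (b) may have to be taken at the indices $k+1$.*

## IV. Counterexample and Discussion

We now show that $(S)$ cannot be omitted, and that in a nondegenerate case it cannot be weakened.

### A. An Iteration That Cycles off the Manifold

**Proposition 2.** *There are a smooth feasible problem and an initial guess for which $(A_1)$–$(A_4)$ hold, but no subsequence of $(x_k)$ converges uniformly to a curve in $M$. This is so for all choices of $\Delta_k$, $\omega_k$, $h_k$ and of the optimal solutions.*

*Proof.* Let $\sigma(a)=a/\sqrt{1+a^2}$. Its Newton map is $a-\sigma(a)/\sigma'(a)=-a^3$, which exchanges $1$ and $-1$. Write $x=(a,b)\in\mathbb R^2$, and take $m=\ell=T=1$ and

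$$M=\{b=\sigma(a)\},\qquad \bar x_0=(1,\sigma(1)),\qquad U=[-3,3],$$

$$F_0=0,\qquad F_1=\chi(a,b)\,(1,\sigma'(a)),\qquad G^1=b,\qquad L_\omega=u^2.$$

Here $\chi$ is a smooth compactly supported function equal to $1$ on $[-8,8]^2$. The field $F_1$ is tangent to $M$. In the coordinate $a$ we have $g^1=\sigma$, a submersion whose only zero is $a=0$. Assumptions $(A_1)$ and $(A_2)$ hold, and $u\equiv-1$ is feasible. Start from $x_0\equiv\bar x_0$ and $u_0\equiv0$.

We prove by induction that $x_k=(a_k,b_k)$ exists, starts at $\bar x_0$, stays in $[-2,4]\times[-7,7]$, and satisfies $\dot a_k=u_k$ and $a_k(1)=(-1)^k$. This is clear for $k=0$. If it holds for $k-1$, the dynamics in (2) read

$$\dot a=u,\qquad \dot b=\sigma'(a_{k-1})u+\sigma''(a_{k-1})\dot a_{k-1}(a-a_{k-1}).$$

The second equation integrates to

$$b=\sigma(a_{k-1})+\sigma'(a_{k-1})(a-a_{k-1}).\tag{4}$$

Every control in $\mathcal U$ gives $a\in[-2,4]$, and hence $|b|\le7$. By (4), the constraint $b(1)=0$ is equivalent to

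$$a(1)=-a_{k-1}(1)^3=(-1)^k.$$

The feasible controls are thus those $u\in\mathcal U$ with $\int u=(-1)^k-1\in\{0,-2\}$. They form a nonempty weakly compact set. Weak convergence of controls implies uniform convergence of states, so the cost is weakly lower semicontinuous and attains its minimum. This completes the induction and proves $(A_3)$.

To check $(A_4)$ we use Lemma 4 of the Appendix, which does not require $(S)$. By (4), the map $E$ in its proof is $E(v)=\sigma'(a_{k-1}(1))\int(v-u_k)$. It has opposite signs at $v\equiv3$ and $v\equiv-3$, so (6) excludes $p_k^0=0$. By maximality, $u_k(t)$ is almost everywhere the point of $U$ nearest to $\gamma_k(t)F_1(x_{k-1}(t))/(2|p_k^0|)$. This point depends continuously on $t$.

Finally, $x_k(1)=((-1)^k,0)$ for all $k\ge1$, and neither $(1,0)$ nor $(-1,0)$ belongs to $M$. ∎

*Remark 1.* The goal constraint here is linear. Replacing it by the compact goal set $[-8,8]\times\{0\}$ changes none of the subproblems. The example therefore also contradicts [2, Theorem III.1] as stated, which is the result invoked in [1].

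### B. Necessity of Vanishing Steps

The next result covers costs without a state–control cross term, such as those in the examples of [1].

**Proposition 3.** *Assume $(A_1)$–$(A_3)$, $F_u^0=0$, $h_k'\ge0$ and $\omega_k\to\omega$. Suppose that a subsequence of the iterates converges, as in (a), to a feasible pair that has an extremal lift for $(\mathbf{OCP})_\omega$ but no abnormal lift. Then $(S)$ holds.*

Corollary 1 and Proposition 3 are proved in Appendix D. Neither is used in the proof of Theorem 1.

## V. Conclusions

The convergence theorem of [1] fails because consecutive iterates can have different limits. When they share a limit, its conclusions follow from the weak closedness of one integral system, and the manifold costs only a chain-rule computation. The counterexample also shows that no tuning of the soft trust-region penalty can guarantee convergence in general. An unconditional guarantee would require a change to the iteration itself.

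## Appendix

Assumptions $(A_1)$–$(A_3)$ are in force throughout.

### A. Proof of Theorem 1

We describe one iteration by a tuple $Z=(y,w,x,u,\omega,\beta,p^0,\lambda,\gamma)$. Here $(y,w)$ is the old state–control pair and $(x,u)$ is the new one, with $u\in\mathcal U$. The scalar function $\beta$ is bounded and measurable. The vector $(p^0,\lambda)=(p^0,\lambda^1,\dots,\lambda^\ell)$, with $\lambda^i\in\mathbb R^{r_i}$, has norm one and satisfies $p^0\le0$. We abbreviate

$$A=\partial_xF(y,w),\qquad C_i=DG^i(y(t_i)),\qquad c=\partial_xL_\omega(y,u)+\beta\,(x-y)^\top,$$

$$\Psi(t,v)=\gamma F(y,v)+p^0\big(L_\omega(y,v)+\partial_xL_\omega(y,v)(x-y)\big).$$

Call $Z$ a *stationary step* if, for $1\le i\le\ell$,

$$x(t)=\bar x_0+\int_0^t\big(F(y,u)+A(x-y)\big)\qquad(0\le t\le T),\tag{5a}$$

$$G^i(y(t_i))+C_i\,(x-y)(t_i)=0,\tag{5b}$$

$$\gamma(t)=\sum_{j\ge i}\lambda^jC_j+\int_t^T\big(\gamma A+p^0c\big)\qquad(t\in I_i),\tag{5c}$$

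$$\int\Psi(t,v(t))\le\int\Psi(t,u(t))\qquad(v\in\mathcal U).\tag{5d}$$

Equation (5c) says that $\dot\gamma=-\gamma A-p^0c$ on each $I_i$, with jump $\lambda^iC_i$ at $t_i$.

Inequality (5d) implies that $u(t)$ maximizes $\Psi(t,\cdot)$ over $U$ for almost every $t$. Indeed, fix $v_0\in U$ and test (5d) with the control equal to $v_0$ on $\{t:\Psi(t,v_0)>\Psi(t,u(t))\}$ and to $u$ elsewhere. This set must be null. Now let $v_0$ range over a countable dense subset of $U$.

The proof has three parts. Every iteration is a stationary step, limits of iterations are stationary steps, and a stationary step with $(y,w)=(x,u)$ gives an extremal on $M$.

### B. Multipliers for the Subproblems and Their Convergence

**Lemma 4.** *For each $k\ge1$ there is a stationary step $Z_k$ with*

$$(y,w,x,u,\omega)=(x_{k-1},u_{k-1},x_k,u_k,\omega_{k-1}),\qquad \beta=\beta_k:=2h_{k-1}'\big(\|x-y\|^2-\Delta_{k-1}\big).$$

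*Its components $(p_k^0,\gamma_k)$ form an extremal lift of $(x_k,u_k)$ for $(\mathbf{LEOCP})_k$.*

*Proof.* Relations (5a) and (5b) restate (2), and $c=\partial_x\mathcal L_k(t,x,u)$. For $v\in\mathcal U$, let $z_v$ solve

$$\dot z_v=Az_v+F(y,v)-F(y,u),\qquad z_v(0)=0.$$

Since $F$ is affine in the control, the control $u+\varepsilon(v-u)$ produces exactly the trajectory $x+\varepsilon z_v$. The maps

$$W(v)=\int\big(cz_v+\partial_u\mathcal L_k(t,x,u)(v-u)\big),\qquad E(v)=\big(C_iz_v(t_i)\big)_{1\le i\le\ell}$$

are affine in $v$ and vanish at $u$. If $E(v)=0$, the perturbed pair is feasible for $0\le\varepsilon\le1$. The derivative of its cost at $\varepsilon=0$ is $W(v)$, so optimality gives $W(v)\ge0$.

Hence the finite-dimensional convex set $\{(W(v)+s,E(v)):v\in\mathcal U,\ s>0\}$ misses the origin. By separation, some unit covector $(p^0,\lambda)$ is nonpositive on it. Taking $v=u$ gives $p^0\le0$, and letting $s\to0$ gives

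$$p^0W(v)+\lambda E(v)\le0\qquad(v\in\mathcal U).\tag{6}$$

Define $\gamma$ by solving the linear equation (5c) backward in time. On each $I_i$,

$$\frac{d}{dt}(\gamma z_v)=\gamma\big(F(y,v)-F(y,u)\big)-p^0cz_v.$$

Integrating and summing over $i$, we obtain

$$\lambda E(v)+p^0\int cz_v=\int\gamma\big(F(y,v)-F(y,u)\big).\tag{7}$$

By (7), inequality (6) reads $\int\partial_v\Psi(t,u)(v-u)\le0$. The function $\Psi(t,\cdot)$ is concave because $p^0\le0$, so (5d) follows.

The Hamiltonian of the subproblem differs from $\Psi$ by terms independent of $v$, which gives maximality. Equation (5c) gives the adjoint equation and transversality. If $(p^0,\gamma)\equiv0$, then every jump $\lambda^iC_i$ vanishes. Then $\lambda=0$ by $(A_1)$, contradicting $\|(p^0,\lambda)\|=1$. ∎

**Lemma 5.** *Every subsequence of $(Z_k)$ has a further subsequence converging to a stationary step with $w\in\mathcal U$. The components $y,x,\gamma$ converge uniformly, the components $w,u,\beta$ converge weakly in $L^2$, and $\omega,p^0,\lambda$ converge in the usual sense.*

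*Proof.* Write $A_k=\partial_xF(x_{k-1},u_{k-1})$. The controls are bounded and the $F_j$ have compact support. So $F(x_{k-1},u_k)$, $A_k$ and $A_kx_{k-1}$ are bounded uniformly in $k$ and $t$. Thus $\|\dot x_k\|\le\kappa(1+\|x_k\|)$ with $\kappa$ independent of $k$. By Grönwall's inequality, the $x_k$ with $k\ge1$ are uniformly bounded and uniformly Lipschitz.

It follows that the $\beta_k$ and all the coefficients in (5c) are uniformly bounded. By Grönwall's inequality again, the $\gamma_k$ are uniformly bounded and uniformly Lipschitz on each $I_i$. The Arzelà–Ascoli theorem and weak compactness give a convergent subsequence. The limits $u,w$ lie in $\mathcal U$, which is closed and convex in $L^2$. The limit $\beta$ is bounded, and $(p^0,\lambda)$ is a unit vector with $p^0\le0$.

Relation (5b) passes to the limit by continuity. With one exception, each term under an integral in (5a), (5c) and (5d) is a uniformly convergent function multiplied by at most one of $u_k^j$, $u_{k-1}^j$, $\beta_k$. The integrals of such terms converge. The exception is $p_k^0\|u_k\|_R^2$, on the right of (5d). Since $p_k^0\to p^0\le0$, weak lower semicontinuity of the norm gives

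$$\limsup_k\ p_k^0\int\|u_k\|_R^2\ \le\ p^0\int\|u\|_R^2.$$

So (5d) holds in the limit as well. ∎

### C. Restriction to a Geometric Extremal

**Lemma 6.** *Let $Z$ be a stationary step with $(y,w)=(x,u)$. Then $x$ lies on $M$, the pair $(x,u)$ is feasible for $(\mathbf{OCP})_\omega$, and $(p^0,p)$ with $p=\gamma|_{T_xM}$ is an extremal lift of it.*

*Proof.* Relations (5a) and (5b) reduce to (1). Let $\varphi$ be a smooth local parametrization of $M$. Since $F$ is tangent to $M$, there is a $C^1$ map $f$ with

$$F(\varphi(q),v)=D\varphi(q)f(q,v).\tag{8}$$

Suppose $x(\tau)=\varphi(q_0)$, and solve $\dot q=f(q,u)$, $q(\tau)=q_0$. By (8), $\varphi(q)$ solves the same differential equation as $x$. Uniqueness gives $x=\varphi(q)$ near $\tau$. The set $\{t:x(t)\in M\}$ is therefore open in $[0,T]$. It is also closed and contains $0$, so $x$ lies on $M$.

The coordinates of $p$ are $\xi=\gamma D\varphi(q)$. Differentiating (8) in a fixed direction $e$ gives

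$$\partial_xF\,D\varphi\,e=D^2\varphi[e,f]+D\varphi\,\partial_qf\,e.$$

By (5c) and the symmetry of $D^2\varphi$,

$$\begin{aligned}\dot\xi\,e&=-\big(\gamma\,\partial_xF+p^0\partial_xL_\omega\big)D\varphi\,e+\gamma\,D^2\varphi[f,e]\\&=-\xi\,\partial_qf\,e-p^0\,\partial_xL_\omega\,D\varphi\,e.\end{aligned}\tag{9}$$

This is the adjoint equation, because $H=\xi f(q,v)+p^0L_\omega(\varphi(q),v)$.

Since $F(x,v)\in T_xM$, we have $\Psi=H$, which gives maximality. The jump of $p$ at $t_i$ is $\lambda^i\,dg^i(x(t_i))$, which gives transversality. If $(p^0,p)\equiv0$, all these jumps vanish. Each $dg^i(x(t_i))$ is surjective, so $\lambda=0$, contradicting $\|(p^0,\lambda)\|=1$. ∎

To finish, apply Lemma 5 to the subsequence in $(S)$. The limit is a stationary step with $(y,w)=(x,u)$. Lemma 5 gives the convergences in (a) and (b), and Lemma 6 gives feasibility and (c). This proves Theorem 1. ∎

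### D. Proofs of Corollary 1 and Proposition 3

*Proof of Corollary 1.* By Lemma 5, choose a subsequence along which $Z_{k-1}$, $Z_k$ and $Z_{k+1}$ all converge. By hypothesis, all their state components have the same limit $x$. Let $u^-,u,u^+$ be the weak limits of $u_{k-1},u_k,u_{k+1}$. By (5a),

$$F(x,u^-)=F(x,u)=F(x,u^+)=\dot x\quad\text{almost everywhere}.$$

Suppose that the limit of $Z_k$ or of $Z_{k+1}$ has $p^0=0$. Its new control then enters (5a)–(5d) only through $F(x,\cdot)$, so we may replace it by its old control. Lemma 6 applies to the resulting stationary step. This gives (a)–(c), with the multipliers taken one iteration after the controls.

Otherwise both limits have $p^0<0$. By maximality, for almost every $t$, both $u(t)$ and $u^+(t)$ minimize the strictly convex function $v\mapsto\|v\|_R^2+v\cdot F_u^0(x(t))$ on the convex set $\{v\in U:F(x(t),v)=\dot x(t)\}$. Hence $u=u^+$, so $(S)$ holds and Theorem 1 applies. ∎

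*Proof of Proposition 3.* Apply Lemma 5 to $Z_{k+1}$, with $k$ in the given subsequence. We obtain a stationary step with $\beta\ge0$ whose old pair $(y,w)$ is the given limit. It suffices to show that $(x,u)=(y,w)$.

Put $z=y-x$, $\delta=F(y,w)-F(y,u)$ and $c_0=D(G_a+\omega G_b)(y)$, so that $c=c_0-\beta z^\top$. Since $(y,w)$ is feasible, (5a) and (5b) give

$$\dot z=Az+\delta,\qquad z(0)=0,\qquad C_iz(t_i)=0.$$

The integration by parts leading to (7) yields $\int\gamma\delta=p^0\int cz$. Set

$$\Theta=\int\big(c_0z+\|w\|_R^2-\|u\|_R^2\big).$$

Then (5d) gives

$$0\ge\int\big(\Psi(t,w)-\Psi(t,u)\big)=p^0\Big(\Theta-\int\beta\|z\|^2\Big).$$

If $p^0=0$, equality holds, so replacing $(x,u)$ by $(y,w)$ gives another stationary step. Lemma 6 would then produce an abnormal lift of $(y,w)$, which is excluded. Hence $p^0<0$ and $\Theta\ge0$.

Now scale the given lift of $(y,w)$ to the form $(-1,\hat p)$, and let $\hat H(t,v)$ be its Hamiltonian. By transversality, its jumps have the form $\hat\lambda^i\,dg^i(y(t_i))$. Define $\hat\gamma$ by (5c), with $(-1,\hat\lambda,c_0)$ in place of $(p^0,\lambda,c)$. By the computation (9), $\hat\gamma|_{T_yM}$ solves the same linear equation as $\hat p$, with the same jumps and terminal value. The two curves therefore coincide.

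Integration by parts now gives $\int\hat\gamma\delta=-\int c_0z$. Consequently,

$$\int\big(\hat H(t,w)-\hat H(t,u)\big)=-\Theta\le0.$$

For almost every $t$, the value $w(t)$ is the unique maximizer over $U$ of the strictly concave function $\hat H(t,\cdot)$. Hence $u=w$. Then $\delta=0$, so $z=0$ and $x=y$. ∎
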